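\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round,sort]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[compact]{titlesec}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Semiparametric Efficiency of Rank Normalization\\
in General Copula and Transformation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

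\begin{document}
\maketitle

\begin{abstract}
Rank normalization obtains invariance under monotone rescalings by discarding the
numerical values of the data. We prove that this costs no asymptotic efficiency when
the scale is unknown. For every probability distribution, each centered
square-integrable function splits orthogonally into the score of a path of rescalings
and the influence function of a sequence of rank statistics. No smoothness, tail or
continuity assumption is needed. Consequently, ranks attain the semiparametric
information bound in every copula or transformation model that is differentiable in
quadratic mean. When the parameter is identified and the bound is finite, the rank
likelihood satisfies a Bernstein--von Mises theorem, and under a moment condition
its maximizer is efficient. We also compute the information lost by ranking within
small batches, and show that invariance does not increase worst-case risk at any
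sample size.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Scores, ratings and measurements are often meaningful only up to an increasing
transformation. Replacing them by ranks removes this ambiguity, but also erases the
gaps between them. Differentiable sorting
operators~\citep{Blondel2020,Cuturi2019,Paulus2026,Prillo2020} retain some dependence
on the gaps. \citet{Kim2025} asks that a normalizer be monotone invariant (C1) and
batch independent (C2), shows that the usual relaxations fail these conditions, and
shows that the admissible operators are functions of the within-vector ranks. That
paper leaves open the consequences for generalization, as well as featurewise
normalization and limited batch dependence.

The underlying question is whether invariance has a statistical price. A procedure
that sees the raw values can estimate the unknown scale and then use the gaps. Could
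it outperform every procedure based on ranks? In semiparametric statistics this is
the question of whether the rank likelihood attains the information bound. It has
been studied since the 1980s~\citep{Bickel1986} and answered for particular classes
of models. We answer it in general for independent, identically distributed data.

Our framework covers a common scale, featurewise scales, and labels or covariates
(\S\ref{sec:setup}). The main result is that conditioning on ranks is asymptotically
the orthogonal projection that removes the scores of rescalings
(Theorem~\ref{thm:decomp}). It holds for every distribution, including singular ones
and those with ties. We deduce that ranks carry exactly the efficient information
(Theorem~\ref{thm:lan}) and that the rank likelihood yields efficient estimators
(Theorem~\ref{thm:est}). Batch independence does have a price
(Proposition~\ref{prop:batch}). A finite-sample counterpart applies to arbitrary
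learning problems (Theorem~\ref{thm:finite}).

Efficiency of ranks is classical in $k$-sample problems~\citep{Hajek1967} and in the
Cox model~\citep{Begun1983}. \citet{Bickel1997} proved local asymptotic normality of
the ranks for smooth transformation models with one rescaled response, and
\citet{Hallin2003} treated ranks of residuals. For several rescaled coordinates, the
closest results concern Gaussian copulas. \citet{Klaassen1997} proved efficiency of the
normal-scores correlation, \citet{Hoff2014} obtained the limit of the rank likelihood,
and \citet{Segers2014} constructed an efficient one-step rank estimator. These proofs
use the explicit Gaussian structure. In other copula families the usual rank
pseudo-likelihood is generally inefficient~\citep{Genest2002}, while the efficient
sieve estimator of \citet{Chen2006} uses raw values and smooth margins. To our
knowledge, efficiency of the rank likelihood for general copulas was open, as was a
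Bernstein--von Mises theorem for the rank posterior of \citet{Hoff2007} with
continuous margins.

Several of our tools are classical. The linearization of smooth rank statistics goes
back to \citet{Chernoff1958} and \citet{Ruymgaart1972}. Passing from an asymptotically
measurable score to a likelihood expansion is the method of \citet{LeCam1988}, used
by \citet{Bickel1997} and \citet{Hoff2014}. The estimation arguments follow
\citet[Chapter~10]{vdV1998} and \citet{Ibragimov1981}. The new step is
Proposition~\ref{prop:flow}: any direction that smooth rank statistics cannot detect is
the score of an actual path of rescalings. Because of this duality, we never have to
compute the efficient score or prove that it is smooth.

\section{Setup}
\label{sec:setup}
\paragraph{Rescalings.}
An observation is $\omega=(x,z)\in\R^d\times\cZ$, where the standard Borel space $\cZ$
holds labels or covariates and may be a single point. Fix a partition of
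$\{1,\dots,d\}$ into \emph{blocks}, and let $[j]$ be the block containing $j$. A
\emph{rescaling} $g$ consists of an increasing homeomorphism $g_J$ of $\R$ for each
block $J$. It replaces $x_j$ by $g_{[j]}(x_j)$ and leaves $z$ unchanged. We write $gP$
for the image of a law $P$. One block gives the common scale of \citet{Kim2025}.
Singleton blocks give featurewise rescaling and copula models, and $d=1$ gives
transformation regression.

\paragraph{Batch ranks.}
For a batch $\omega_i=(X_i,Z_i)$, $i\le n$, put
\begin{equation}
  \hat U_{ij}:=\frac{1}{n\,|[j]|}\sum_{i'\le n}\sum_{l\in[j]}\one[X_{i'l}\le X_{ij}],
  \qquad R_n:=(\hat U_i,Z_i)_{i\le n}.
\end{equation}
By piecewise linear interpolation, two batches have the same $R_n$ exactly when they
differ by a rescaling. So the invariant statistics are the functions of $R_n$, which
we call \emph{rank statistics}. With one block and no ties, $\hat U_1$ for $n=1$ is an
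affine function of the within-vector rank representation $\rho(x)$ of \citet{Kim2025}.

Let the observations be independent with law $P$. Define
\[
  F_J(t):=|J|^{-1}\sum_{l\in J}P(X_l\le t),\qquad U_j:=F_{[j]}(X_j),
\]
and write $U=F(X)$ and $u=F(x)$. With $F_J^{-1}$ the quantile function,
$X_j=F_{[j]}^{-1}(U_j)$ almost surely. Thus $(U,Z)$ determines $\omega$, and
comparisons within a block may be made on either scale.

\paragraph{Scores.}
Let $L^2_0$ be the centered functions in $L^2(P)$, and put
$S_n(f):=n^{-1/2}\sum_{i\le n}f(\omega_i)$. A path $(P_t)$ through $P$ has
\emph{score} $s\in L^2_0$ if
\begin{equation}
  \int\Bigl(\sqrt{dP_t}-\sqrt{dP}-\tfrac t2\,s\sqrt{dP}\Bigr)^2=o(t^2)
  \qquad (t\to0).
  \label{eq:dqm}
\end{equation}
This implies $P_t=(1+ts)P+o(t)$ in total variation, and that $P$-null sets have
$P_t$-measure $o(t^2)$. It also implies \citep[Lemma~25.14]{vdV1998}
\begin{equation}
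  \log\prod_{i\le n}\frac{dP_{1/\sqrt n}}{dP}(\omega_i)
  =S_n(s)-\tfrac12\norm{s}^2+o_P(1).
  \label{eq:fulllan}
\end{equation}

\begin{definition}[Rescaling scores]
$T$ is the set of scores of paths of the form $P_t=g_tP$, where each $g_t$ is a
rescaling. $\Pi$ is the orthogonal projection onto the closed linear span of $T$.
\end{definition}

\paragraph{Efficiency.}
Let $(P_\theta)$ be a model indexed by an open set $\Theta\subset\R^k$, with
$P=P_{\theta_0}$. It is \emph{differentiable in quadratic mean} at $\theta_0$, with
score $\dot\ell$, if
\[
  \int\Bigl(\sqrt{dP_{\theta_0+h}}-\sqrt{dP}-\tfrac12h^\top\dot\ell\sqrt{dP}\Bigr)^2
  =o(|h|^2).
\]
The data have law $gP_\theta$, with both $\theta$ and $g$ unknown. By a change of
variables we may take the true $g$ to be the identity. The \emph{efficient score} and
\emph{efficient information} are
\begin{equation}
  \ell_*:=\dot\ell-\Pi\dot\ell,\qquad I_*:=\E[\ell_*\ell_*^\top].
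\end{equation}
When $I_*$ is nonsingular, an estimator is \emph{efficient} if
\begin{equation}
  \sqrt n\,(\hat\theta_n-\theta_0)=I_*^{-1}S_n(\ell_*)+o_P(1).
  \label{eq:efficient}
\end{equation}
Theorem~\ref{thm:decomp} and Lemma~\ref{lem:joint} show that the functions
$h^\top\dot\ell+s$, $s\in T$, form a linear space of scores of this model. The
convolution and local asymptotic minimax theorems therefore apply
\citep[Theorems~25.20--25.21 and Lemma~25.25]{vdV1998}. They say that $N(0,I_*^{-1})$
is the best possible limit, also for estimators that use the raw values.

\section{Structural Decomposition}
\label{sec:decomp}
Throughout this section $P$ is arbitrary. We compute the influence functions of smooth
rank statistics, and then show that their orthogonal complement is exactly $T$.

Let $\cD$ be the linear span of the products $f(u)\psi(z)$, with $f$ smooth on
$[0,1]^d$ and $\psi$ bounded and measurable. The functions $\varphi(U,Z)$,
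$\varphi\in\cD$, are dense in $L^2(P)$. For $\varphi\in\cD$ define the rank statistic
$V_n(\varphi):=n^{-1}\sum_i\varphi(\hat U_i,Z_i)$, and put
\begin{align*}
  e_j(\omega',\omega)&:=|[j]|^{-1}\sum_{l\in[j]}\one[x_l\le x'_j]-u'_j,
  \qquad
  \kappa(\omega',\omega):=\sum_j\partial_j\varphi(u',z')\,e_j(\omega',\omega),\\
  K\varphi(\omega)&:=\varphi(u,z)-\E\varphi(U,Z)+\int\kappa(\omega',\omega)\,dP(\omega').
\end{align*}

\begin{proposition}
\label{prop:linear}
For $\varphi\in\cD$ we have $K\varphi\in L^2_0$ and
\begin{equation}
  \E\Bigl(\sqrt n\,\bigl(V_n(\varphi)-\E\varphi(U,Z)\bigr)-S_n(K\varphi)\Bigr)^2
  \le C_\varphi/n.
\end{equation}
\end{proposition}

\begin{proof}
The function $e_j$ is bounded and centered in its second argument. Hence
$\hat U_{ij}-U_{ij}=n^{-1}\sum_{i'}e_j(\omega_i,\omega_{i'})$ has fourth moment
$O(n^{-2})$. By Taylor's formula,
\[
  V_n(\varphi)=\frac1n\sum_i\varphi(U_i,Z_i)
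  +\frac1{n^2}\sum_{i,i'}\kappa(\omega_i,\omega_{i'})
\]
up to an error of $L^2$ norm $O(1/n)$. The kernel
$\kappa(\omega',\omega)-\int\kappa(\cdot,\omega)\,dP$ is bounded and centered in each
argument separately. Its double sum therefore has second moment $O(n^2)$, and
contributes a further $O(1/n)$.
\end{proof}

\begin{proposition}
\label{prop:invisible}
If $s\in T$, then $\E[S_n(s)\mid R_n]=0$ for every $n$, and $s\perp K\cD$.
\end{proposition}

\begin{proof}
The probability $(g_tP)^n(R_n\in B)$ does not depend on $t$. Its derivative at $0$ is
$\sqrt n\,\E[S_n(s)\one_B(R_n)]$, which gives the first claim. In particular $S_n(s)$
is uncorrelated with $V_n(\varphi)$. Letting $n\to\infty$ in
Proposition~\ref{prop:linear} gives $\E[s\,K\varphi]=0$.
\end{proof}

We turn to the converse. Orthogonality to $K\cD$ is a continuity equation for $P$
along a certain velocity field, and we must integrate that field. It need not be
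Lipschitz, it may vanish on a Cantor set, and $P$ need not have a density.

\begin{proposition}
\label{prop:flow}
If $s\in L^2_0$ and $s\perp K\cD$, then $s\in T$.
\end{proposition}

\begin{proof}
For each block define measures and a function on $[0,1]$ by
\[
  \mu_J:=|J|^{-1}\sum_{l\in J}P(U_l\in\cdot\,),\qquad
  \nu_J:=|J|^{-1}\sum_{l\in J}\E[s\,;\,U_l\in\cdot\,],\qquad
  A_J(v):=-\nu_J([0,v]).
\]
Then $\nu_J\ll\mu_J$ and $A_J(0)=A_J(1)=0$. By the definition of $K$, the hypothesis
reads
\begin{equation}
  \E[s\,\varphi(U,Z)]=\E\Bigl[\sum_jA_{[j]}(U_j)\,\partial_j\varphi(U,Z)\Bigr]
  \qquad\forall\,\varphi\in\cD.
  \label{eq:continuity}
\end{equation}
We omit the block index when only one block is involved.

\smallskip\noindent
\emph{Step 1: the velocity is continuous.}
Apply \eqref{eq:continuity} to $|J|^{-1}\sum_{l\in J}f(u_l)$ with $f$ smooth. This gives
$\int f\,d\nu=\int f'A\,d\mu$. Fubini's theorem gives $\int f\,d\nu=\int_0^1f'A\,dv$.
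Hence
\begin{equation}
  A\,d\mu=A\,dv.
  \label{eq:Amu}
\end{equation}
Every atom of $\mu$ has the form $F(x)$ for a jump point $x$ of $F$, and it is preceded
by the $\mu$-null interval $(F(x-),F(x))$. The function $A$ is constant on
$[F(x-),F(x))$. By \eqref{eq:Amu} it vanishes there and at the atom. Since $A$ can jump
only at atoms of $\mu$, it is continuous. The open set $O:=\{A\ne0\}$ is contained in
$(0,1)$ and in the range of $F$, and $\mu$ equals Lebesgue measure on $O$.

\smallskip\noindent
\emph{Step 2: the equation localizes.}
Consider pairs $(f,\eta)$ of bounded complex functions on $[0,1]$. The \emph{good} pairs
for a block form the smallest linear class that contains $(f,Af')$ for smooth $f$ and
is closed under the following limits: $f$ converges pointwise and boundedly, and $\eta$
converges in $L^1(\mu)$. If $(f_j,\eta_j)$ is good for $[j]$ and $\psi$ is bounded, then
\begin{equation}
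  \E\Bigl[s\,\psi(Z)\prod_jf_j(U_j)\Bigr]
  =\sum_j\E\Bigl[\psi(Z)\,\eta_j(U_j)\prod_{l\ne j}f_l(U_l)\Bigr].
  \label{eq:product}
\end{equation}
This follows from \eqref{eq:continuity} one factor at a time, since the law of $U_j$
is at most $d\cdot\mu_{[j]}$. Clearly $(f,Af')$ is good for every $f\in C^1[0,1]$.

Let $\Gamma$ be a component of $O$, and let $f\in C^1(\Gamma)$ with $f$ and $Af'$
bounded. Choose smooth cutoffs $0\le\chi_\varepsilon\le1$, compactly supported in
$\Gamma$, that equal $1$ at distance at least $\varepsilon$ from its ends and satisfy
$|\chi_\varepsilon'|\le2/\varepsilon$. Since $A$ is continuous and vanishes at both
ends, $\int|A\chi_\varepsilon'|\,d\mu\to0$. Passing to the limit in
$\chi_\varepsilon f$ shows that $(\one_\Gamma f,\one_\Gamma Af')$ is good. We use this
twice. First, for $f$ smooth on $[0,1]$, subtracting the sum over all components shows
that
\begin{equation}
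  (\one_{O^c}f,\;0)\ \text{ is good.}
  \label{eq:good1}
\end{equation}
Second, let $\tau_\Gamma$ be a primitive of $1/A$ on $\Gamma$. It is a $C^1$
diffeomorphism onto an open interval, and for every $\xi\in\R$,
\begin{equation}
  \bigl(\one_\Gamma e^{\mathrm i\xi\tau_\Gamma},\;
  \mathrm i\xi\,\one_\Gamma e^{\mathrm i\xi\tau_\Gamma}\bigr)\ \text{ is good.}
  \label{eq:good2}
\end{equation}

\smallskip\noindent
\emph{Step 3: the flow is a translation.}
Divide the sample space into countably many \emph{strata} by recording, for each $j$,
either the component $\Gamma_j$ of $O_{[j]}$ containing $U_j$, or that
$U_j\notin O_{[j]}$. Call $j$ \emph{moving} in the first case. On the stratum with no
moving coordinate, \eqref{eq:product} and \eqref{eq:good1} give $s=0$ almost surely.

On any other stratum $\Sigma$, choose a moving coordinate $j_0$ and put
$Y:=\tau_{\Gamma_{j_0}}(U_{j_0})$. Let $W$ record the stratum, the differences
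$\tau_{\Gamma_j}(U_j)-Y$ for moving $j$, the remaining $U_j$, and $Z$. Then $(Y,W)$
determines $(U,Z)$. Inserting \eqref{eq:good1} and \eqref{eq:good2} into
\eqref{eq:product} gives
\[
  \E[\one_\Sigma\,s\,e^{\mathrm i\xi Y}b(W)]
  =\mathrm i\xi\,\E[\one_\Sigma\,e^{\mathrm i\xi Y}b(W)].
\]
Here $b$ is at first a product of exponentials of the differences, smooth functions of
the remaining $U_j$, and a bounded function of $Z$. Such products determine finite
measures, so the identity holds for all bounded measurable $b$.

Condition on $W$, first for rational $\xi$ and then for all $\xi$ by continuity. For
almost every $w$, the conditional law $P_w$ of $Y$ has distributional derivative
$-sP_w$. This derivative is a finite measure, so $P_w$ has a density $q(\cdot,w)$.
The density is then absolutely continuous, with $\partial_yq=-sq$. Differentiating
$\sqrt{q+\varepsilon}$ and letting $\varepsilon\to0$ gives
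$\partial_y\sqrt q=-\frac12s\sqrt q$ in the weak sense.

Let $\lambda$ be the distribution of $W$ on the union of these strata. Both $\sqrt q$
and $s\sqrt q$ lie in $L^2(dy\otimes\lambda)$, because $\E s^2<\infty$. Continuity of
translation in this space yields
\[
  \bigl\|\sqrt q(\cdot-t,\cdot)-\sqrt q-\tfrac t2\,s\sqrt q\bigr\|=o(t).
\]
Regard the sample space, up to a null set, as a subset of the larger space in which $Y$
ranges over all of $\R$. Let $\tilde P_t$ be the law obtained from $P$ by adding $t$ to
$Y$ and leaving the stratum with no moving coordinate in place. We have shown that
$(\tilde P_t)$ has score $s$.

\smallskip\noindent
\emph{Step 4: the translation is nearly a rescaling.}
For each block let $h_t$ fix $O^c$ and send $v\in\Gamma$ to
$\tau_\Gamma^{-1}(\tau_\Gamma(v)+t)$, whenever this is defined. Each component is mapped
into itself. So $h_t$ is strictly increasing on its domain, and it preserves the range
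of $F$. Hence $\gamma_t:=F^{-1}\circ h_t\circ F$ is strictly increasing on
\[
  D_t:=\{x:\ x=F^{-1}(F(x)),\ h_t(F(x))\text{ is defined}\}.
\]
If every coordinate of $X$ lies in the set $D_t$ of its block, then adding $t$ to $Y$
amounts to applying $\gamma_t$ coordinatewise. Otherwise, almost surely, some
translated coordinate leaves $\tau_\Gamma(\Gamma)$. Points with such a coordinate form
a $P$-null subset of the larger space. By \eqref{eq:dqm} for $\tilde P_t$, the second
case has probability $o(t^2)$.

By Lusin's theorem, $\gamma_t$ is continuous on a compact subset of $D_t$ that omits at
most $|t|^3$ of the mass of $D_t$ under each marginal in the block. Extend $\gamma_t$
from this set linearly across bounded gaps and with slope one outside. The result is an
increasing homeomorphism. Together these homeomorphisms form a rescaling $g_t$ that
agrees with the translation outside an event of probability $o(t^2)$. Therefore
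\[
  \int\Bigl(\sqrt{d(g_tP)}-\sqrt{d\tilde P_t}\Bigr)^2
  \le\int\bigl|d(g_tP)-d\tilde P_t\bigr|=o(t^2),
\]
and $(g_tP)$ has score $s$.
\end{proof}

\begin{theorem}[Structural decomposition]
\label{thm:decomp}
For every probability measure $P$ on $\R^d\times\cZ$ and every partition into blocks,
$T$ is a closed linear space and
\begin{equation}
  L^2_0=T\oplus\overline{K\cD}
\end{equation}
is an orthogonal decomposition. For every $f\in L^2_0$,
\begin{equation}
  \E[S_n(f)\mid R_n]-S_n(f-\Pi f)\longrightarrow0\qquad\text{in }L^2.
  \label{eq:projection}
\end{equation}
\end{theorem}

\begin{proof}
Propositions~\ref{prop:invisible} and~\ref{prop:flow} give $T=(K\cD)^\perp$. Put
$f_*=f-\Pi f$. By Proposition~\ref{prop:invisible},
$\E[S_n(f)\mid R_n]=\E[S_n(f_*)\mid R_n]$, which is the rank statistic closest to
$S_n(f_*)$ in $L^2$. By Proposition~\ref{prop:linear}, its distance from $S_n(f_*)$ is
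at most $\norm{f_*-K\varphi}+\sqrt{C_\varphi/n}$ for every $\varphi\in\cD$. The first
term can be made arbitrarily small.
\end{proof}

The theorem gives the exact first-order violation of (C1) by any asymptotically linear
statistic, whether or not it is built from a differentiable sort.

\begin{corollary}
\label{cor:violation}
Let $\Psi_n=S_n(f)+o_P(1)$ be real statistics, with $f\in L^2_0$. If $\Pi f=0$, then
$\Psi_n$ differs from a rank statistic by $o_P(1)$. Otherwise there is a path $g_tP$
with score of norm one such that, under $(g_{1/\sqrt n}P)^n$, the limit law of $\Psi_n$
is shifted by $\norm{\Pi f}$. No such path gives a larger shift.
\end{corollary}

\begin{proof}
The first claim is \eqref{eq:projection}. By \eqref{eq:fulllan} and Le Cam's third
lemma, a path with score $s$ shifts the limit by $\E[fs]$. Maximize over unit vectors
$s\in T$.
\end{proof}

\begin{remark}
For smooth copulas, $T$ is the familiar nuisance tangent space
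\citep[Section~4.7]{BKRW1993}. Take singleton blocks, no $Z$, and a positive $C^1$ copula
density $c$ with $\E[(\partial_j\log c)^2\mid U_j=v]\le C/(v(1-v))^2$. Then
\eqref{eq:continuity} says that
\[
  s=-\sum_j\bigl(A_j'(U_j)+A_j(U_j)\,\partial_j\log c(U)\bigr),\qquad A_j\in H^1_0(0,1).
\]
By Hardy's inequality this expression is continuous in the $A_j$. So $T$ is the closure
of the scores with $A_j\in C_c^\infty(0,1)$.
\end{remark}

\begin{remark}
Rough distributions can have $T=\{0\}$. Let $X$ be uniform on $[0,1]$ and $Z$ binary,
with $P(Z=1\mid X=x)=q(x)$ continuous and nowhere differentiable. By
\eqref{eq:continuity}, both $A$ and $Aq$ are absolutely continuous. This forces $A=0$
and $s=0$. In this case every normalized sum $S_n(f)$ is asymptotically a rank
statistic.
\end{remark}

\section{The Efficient Procedures}
\label{sec:efficient}
Let $(P_\theta)$ be differentiable in quadratic mean at $\theta_0$. Put
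\[
  \Delta_n:=\E[S_n(\dot\ell)\mid R_n],\qquad I_n:=n\Cov(\Delta_n).
\]
Thus $\sqrt n\,\Delta_n$ is the score of $R_n$, and $I_n$ is its Fisher information. Let
$L_n(h)$ be the likelihood ratio of $R_n$ for $\theta_0+h/\sqrt n$ against $\theta_0$.
The law of $R_n$ does not involve the unknown rescaling.

\begin{theorem}[Efficiency of ranks]
\label{thm:lan}
In every such model, $I_n\preceq nI_*$ and $I_n/n\to I_*$. Moreover
$\Delta_n-S_n(\ell_*)\to0$ in $L^2$, and for every $h\in\R^k$,
\begin{equation}
  \log L_n(h)=h^\top\Delta_n-\tfrac12h^\top I_*h+o_P(1).
  \label{eq:lan}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

For estimation, assume that $\theta\mapsto P_\theta$ is measurable and that the laws of
$Z$ are dominated by one $\sigma$-finite measure. Then $R_n$ has a jointly measurable
density $p_{n,\theta}$, the \emph{rank likelihood}. Let $F_\theta$ denote $F$ computed
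under $P_\theta$, and put $M_\varphi(\theta):=\E_\theta\,\varphi(F_\theta(X),Z)$. Call
$\theta_0$ \emph{identified} if for every $\varepsilon>0$ there is a finite vector
$\varphi$ of functions in $\cD$ with
\begin{equation}
  \inf_{|\theta-\theta_0|\ge\varepsilon}|M_\varphi(\theta)-M_\varphi(\theta_0)|>0.
  \label{eq:identified}
\end{equation}
For a family of copulas $C_\theta$, this says only that $C_\theta\to C_{\theta_0}$
implies $\theta\to\theta_0$.

\begin{theorem}[Rank likelihood]
\label{thm:est}
Suppose in addition that $\theta_0$ is identified and $I_*$ is nonsingular.
\begin{enumerate}
\item[(i)] Let the prior have a density that is continuous and positive at $\theta_0$.
The total variation distance between the posterior law of $\sqrt n(\theta-\theta_0)$
given $R_n$ and $N(I_*^{-1}\Delta_n,I_*^{-1})$ tends to zero in probability. The
coordinatewise posterior median is efficient.
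\item[(ii)] Suppose the $P_\theta$ have densities $p_\theta$, and that
$\theta\mapsto p_\theta^{1/r}$ is continuously differentiable into $L^r$ for some $r>k$
with $r\ge2$. Then $p_{n,\theta}$ has a version continuous in $\theta$. Any measurable
maximizer of it over a compact neighborhood $\Theta_0\subset\Theta$ of $\theta_0$ is
efficient.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Both estimators are exactly invariant, and neither involves a smoothing parameter. They
do rank across the whole sample. If ranks are instead computed within disjoint batches
of size $b$, the information per observation is $I_b/b$. Condition (C2) is the case
$b=1$.

\begin{proposition}[Price of limited batch dependence]
\label{prop:batch}
The information lost per observation is
\begin{equation}
  I_*-I_b/b=\E\Cov\bigl(S_b(\ell_*)\mid R_b\bigr).
\end{equation}
It tends to zero as $b\to\infty$, at rate $O(1/b)$ if the components of $\ell_*$ lie in
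$K\cD$. If $P$ is equivalent to the product of Lebesgue measure and the law of $Z$, then
either the loss is zero at $b=1$, or it is nonzero for every $b$.
\end{proposition}

\begin{proof}
We have $\Delta_b=\E[S_b(\ell_*)\mid R_b]$ by Proposition~\ref{prop:invisible}, which
gives the identity. The convergence and the rate follow from Theorem~\ref{thm:decomp}
and Proposition~\ref{prop:linear}.

Suppose the loss vanishes for some $b$. Then $S_b(\ell_*)$ is almost surely a rank
statistic. A rescaling $g$ made of diffeomorphisms preserves $P$-null sets, so
$\sum_{i\le b}(\ell_*\circ g-\ell_*)(\omega_i)=0$ almost surely. The summands are
independent and identically distributed, hence $\ell_*\circ g=\ell_*$. Near a tie-free
point, every small translation of $\R^d$ is realized by such a $g$. So for almost every
$z$, the function $\ell_*(\cdot,z)$ is almost everywhere constant on each cone of fixed
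within-block order. It is therefore a function of $R_1$, and the loss vanishes at
$b=1$.
\end{proof}

\begin{remark}
Take one block and independent exponential $X_1,X_2$ with rates $e^{\theta}$ and
$e^{-\theta}$, at $\theta_0=0$. Every element of $T$ is symmetric in $(X_1,X_2)$, so
$\ell_*=X_2-X_1$ and $I_*=2$. The rank score is the Savage statistic, whose variance
gives
\[
  \frac{I_b}{b\,I_*}=\frac{2b-\sum_{i\le2b}1/i}{2b-1}.
\]
Here (C2) loses half the information. It can lose all of it. For the correlation of a
standard bivariate normal vector the within-vector ranks are uniform, so $I_1=0$,
whereas Kendall's tau shows that $I_2>0$.
\end{remark}

Our last result needs no model and no asymptotics. It adapts the Ramsey reduction to
order-invariant algorithms of \citet{Moran1985}. A related argument was used by
\citet{Yu1991} for estimating a distribution function. Regard a whole data set as one
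point $(x,z)$, with any partition into blocks. Fix a probability measure $\nu$ on $\cZ$
and a compact metric space of actions.

\begin{theorem}[Finite samples]
\label{thm:finite}
For every randomized decision rule $\delta$ there is a randomized rule $\delta_*$,
depending only on $z$ and the ranks within blocks, such that
\begin{equation}
  \E\,\mathcal L\bigl(\Xi,\delta_*(X,Z)\bigr)
  \le\sup_g\;\E\,\mathcal L\bigl(\Xi,\delta(gX,Z)\bigr).
  \label{eq:finite}
\end{equation}
This holds simultaneously for all random triples $(X,Z,\Xi)$, with $\Xi$ in a standard
Borel space and the law of $Z$ dominated by $\nu$, and all bounded measurable losses
$\mathcal L$ that are continuous in the action.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

To apply this to generalization, let $x$ list the training inputs and a test input, with
each vector forming its own block. Let $z$ list the training labels, and let $\Xi$ be
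the test label. Then $\delta_*$ sees the inputs only through their within-vector ranks.
So every learner can be replaced by one satisfying (C1) and (C2), without increasing its
worst-case test risk over rescalings of the individual vectors.

\section{Discussion}
\label{sec:discussion}
Conditions (C1) and (C2) have different statistical status. Monotone invariance is free
whenever the scale is unknown: the only local information that ranks discard is
information that a change of scale could have produced. Batch independence is free in
the worst case when every vector has its own unknown scale. When the scale is shared it
can lose all the information, and ranking within larger batches recovers that
information in the limit. Differentiable sorting may make optimization easier, but its
access to the gaps cannot improve on the bound that ranks attain.

Theorem~\ref{thm:decomp} gives no rate for a general score, and it assumes independent
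observations. We do not address the cost of computing the rank likelihood. When there
are ties, our likelihood is the probability of the observed weak order. This differs
from the extended rank likelihood of \citet{Hoff2007} for discrete margins, whose
efficiency we leave open.

\appendix
\section{Proofs}
\label{app:proofs}
\begin{lemma}
\label{lem:joint}
If $(g_tP)$ has score $s$, then $(g_tP_{\theta_0+th})$ has score $h^\top\dot\ell+s$.
\end{lemma}

\begin{proof}
A rescaling acts on half-densities by the linear isometry
$f\sqrt{dQ}\mapsto(f\circ g^{-1})\sqrt{d(gQ)}$. Apply $g_t$ to the expansion of
$\sqrt{dP_{\theta_0+th}}$. It then suffices to show that
\[
  (f\circ g_t^{-1})\sqrt{d(g_tP)}\longrightarrow f\sqrt{dP}
  \qquad\text{for every }f\in L^2(P).
\]
By density and isometry we may take $f=\varphi(F(x),z)$ with $\varphi\in\cD$. The block
distribution functions of $g_tP$ are $F\circ g_t^{-1}$. They converge uniformly to $F$,
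because $g_tP\to P$ in total variation. So $f\circ g_t^{-1}\to f$ uniformly. Since $f$ is
bounded and $\sqrt{d(g_tP)}\to\sqrt{dP}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lan}]
The statements about $\Delta_n$ and $I_n$ follow from
$\Delta_n=\E[S_n(\ell_*)\mid R_n]$ and \eqref{eq:projection}. Fix $h$ and put
\[
  \Lambda_n(h):=\exp\bigl(h^\top\Delta_n-\tfrac12h^\top I_*h\bigr).
\]
By Theorem~\ref{thm:decomp}, $-h^\top\Pi\dot\ell$ is the score of a path $g_tP$. By
Lemma~\ref{lem:joint}, $Q_t:=g_tP_{\theta_0+th}$ has score $h^\top\ell_*$. Let
$\bar L_n$ be the likelihood ratio of $Q_{1/\sqrt n}^n$ against $P^n$. By
\eqref{eq:fulllan}, $\bar L_n-\Lambda_n(h)\to0$ in probability. Also $\E\bar L_n\le1$,
and $\bar L_n$ converges in law to a variable of mean one. So $\E\bar L_n\to1$ and
$(\bar L_n)$ is uniformly integrable.

The ranks have the same law under $Q_{1/\sqrt n}$ as under $P_{\theta_0+h/\sqrt n}$.
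Hence $L_n(h)\ge\E[\bar L_n\mid R_n]$. Since $\E L_n(h)\le1$, the difference tends to
zero in $L^1$. Finally, $\Lambda_n(h)$ is a rank statistic, and it is bounded on
$\{|\Delta_n|\le a\}$. Conditioning on $R_n$ gives
\begin{equation}
  \E\bigl[\,|L_n(h)-\Lambda_n(h)|\,;\,|\Delta_n|\le a\bigr]\longrightarrow0
  \qquad\text{for every }a.
  \label{eq:L1}
\end{equation}
As $(\Delta_n)$ is tight, \eqref{eq:lan} follows.
\end{proof}

\begin{lemma}
\label{lem:tests}
Suppose $\theta_0$ is identified and $I_*$ is nonsingular. For every $\varepsilon>0$
there are events $G_n\in\sigma(R_n)$ of probability at least $1-\varepsilon$, and
constants $a,c,C>0$, such that $|\Delta_n|\le a$ on $G_n$ and
\begin{equation}
  \E[L_n(h)\,;\,G_n]\le Ce^{-c\min(|h|^2,\,n)}
  \qquad\text{whenever }\theta_0+h/\sqrt n\in\Theta.
  \label{eq:tests}
\end{equation}
\end{lemma}

\begin{proof}
The model is differentiable at $\theta_0$ in total variation. So $F_{\theta,J}(t)$ is
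differentiable there uniformly in $t$, with derivative
$|J|^{-1}\sum_{l\in J}\E[\dot\ell\,;X_l\le t]$. Taylor expansion of $\varphi$ shows
that $M_\varphi$ has derivative
\[
  \E[K\varphi\,\dot\ell^\top]=\E[K\varphi\,\ell_*^\top]
\]
at $\theta_0$. By Theorem~\ref{thm:decomp} we can choose $\varphi\in\cD^k$ with
$K\varphi$ so close to $\ell_*$ that this matrix is nonsingular. Appending functions
from \eqref{eq:identified}, we obtain a finite vector $\varphi$ and $c_0>0$ with
\[
  |M_\varphi(\theta)-M_\varphi(\theta_0)|\ge c_0\min(|\theta-\theta_0|,1)
  \qquad\forall\,\theta\in\Theta.
\]

Changing one observation moves the normalized ranks of the others by at most $1/n$, so
it changes $V_n(\varphi)$ by $O(1/n)$. Also
$\E_\theta V_n(\varphi)=M_\varphi(\theta)+O(n^{-1/2})$, with a constant depending only
on $\varphi$. The bounded differences inequality gives, uniformly in $\theta$ and $n$,
\[
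  P_\theta^n\bigl(\sqrt n\,|V_n(\varphi)-M_\varphi(\theta)|\ge v\bigr)\le C_1e^{-c_1v^2}
  \qquad(v\ge0).
\]
Let $G_n$ be the event that $|\Delta_n|\le a$ and
$\sqrt n\,|V_n(\varphi)-M_\varphi(\theta_0)|\le a$. For large $a$ it has probability at
least $1-\varepsilon$. For $\theta=\theta_0+h/\sqrt n$, the event $G_n$ forces
\[
  \sqrt n\,|V_n(\varphi)-M_\varphi(\theta)|\ge c_0\min(|h|,\sqrt n)-a.
\]
Since $\E[L_n(h);G_n]\le P_\theta^n(G_n)$, this proves \eqref{eq:tests}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
(i) Let $\pi$ be the prior density, extended by zero, and put
$w_n(h)=\pi(\theta_0+h/\sqrt n)/\pi(\theta_0)$. The posterior density of $h$ is
proportional to $L_nw_n$. Take $G_n$ from Lemma~\ref{lem:tests}. For fixed $B$,
\eqref{eq:L1} and dominated convergence give
\[
  \E\Bigl[\int_{|h|\le B}|L_nw_n-\Lambda_n|\,dh\,;\,G_n\Bigr]\longrightarrow0.
\]
On $G_n$, the integral of $\Lambda_n$ over $|h|>B$ is uniformly small for large $B$. By
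\eqref{eq:tests}, the expected integral of $L_nw_n$ over the same region, on $G_n$, is
at most
\[
  C\int_{|h|>B}e^{-c\min(|h|^2,n)}\,w_n(h)\,dh.
\]
For some $\varepsilon_0>0$ the weight $w_n$ is uniformly bounded on
$|h|\le\varepsilon_0\sqrt n$, and its total integral is $O(n^{k/2})$. So this bound tends
to zero as $n\to\infty$ and then $B\to\infty$.

Hence $\int|L_nw_n-\Lambda_n|\to0$ in probability. The function $\Lambda_n$ is
proportional to the density of $N(I_*^{-1}\Delta_n,I_*^{-1})$, and its integral is
bounded below by a positive constant. Normalizing proves convergence in total
variation. The posterior median of $h$ is therefore $I_*^{-1}\Delta_n+o_P(1)$, which
gives \eqref{eq:efficient}.

\smallskip\noindent
(ii) We may take the dominating measure to be a probability. The derivative of the
nonnegative function $p_\theta^{1/r}$ vanishes almost everywhere on $\{p_\theta=0\}$, so
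we can write it as $r^{-1}\dot\ell_\theta\,p_\theta^{1/r}$. Then
$\E_\theta|\dot\ell_\theta|^r$ is locally bounded. Differentiating $\int p_\theta=1$
gives $\E_\theta\dot\ell_\theta=0$. By the Marcinkiewicz--Zygmund inequality, the
derivative of $(p_\theta^{\otimes n})^{1/r}$ has $L^r$ norm $O(\sqrt n)$, locally
uniformly in $\theta$.

Now $p_{n,\theta}^{1/r}$ is the conditional $L^r$ norm of $(p_\theta^{\otimes n})^{1/r}$
given $R_n$, under the dominating measure. Minkowski's inequality therefore gives
\[
  \bigl\|p_{n,\theta}^{1/r}-p_{n,\theta'}^{1/r}\bigr\|_r\le C\sqrt n\,|\theta-\theta'|
\]
along segments in any fixed compact subset of $\Theta$. Since $r>k$, Kolmogorov's
criterion provides a continuous version.

Put $Y_n=L_n^{1/r}$. For large $n$, on every unit cube $Q$ that meets
$\sqrt n(\Theta_0-\theta_0)$ we have $\E|Y_n(h)-Y_n(h')|^r\le C|h-h'|^r$. Let $h_\eta$ be
$h$ rounded down to the dyadic grid of mesh $\eta$ in $Q$. At mesh $2^{-i}$ the largest
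increment between neighboring grid points has $L^r$ norm $O(2^{-i(1-k/r)})$. Summing
over meshes gives
\begin{equation}
  \E\sup_{h\in Q}|Y_n(h)-Y_n(h_\eta)|^r\le C\eta^{r-k}.
  \label{eq:chain}
\end{equation}
Let $v$ be the distance from $Q$ to the origin. Since $\Theta_0$ is bounded,
\eqref{eq:tests} and \eqref{eq:chain} yield, with new constants,
\[
  \E\Bigl[\sup_QL_n\,;\,G_n\Bigr]\le C\bigl(\eta^{-k}e^{-cv^2}+\eta^{r-k}\bigr).
\]
Choosing $\eta^r$ of order $e^{-cv^2}$ makes this $O(e^{-c(1-k/r)v^2})$, which is
summable over the lattice of cubes. So for large $B$, with probability close to one,
$L_n(h)<1=L_n(0)$ for all feasible $h$ with $|h|>B$. The rescaled maximizer $\hat h_n$
is therefore tight.

By \eqref{eq:lan} and \eqref{eq:chain}, $L_n-\Lambda_n\to0$ in probability, uniformly on
bounded sets. The function $\log\Lambda_n$ is quadratic, with Hessian $-I_*$ and tight
maximizer $I_*^{-1}\Delta_n$. Hence $\hat h_n=I_*^{-1}\Delta_n+o_P(1)$.
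\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\mathcal K$ be the set of Markov kernels from $\cZ$ to the actions, modulo
$\nu$-null sets. Give it the topology generated by the integrals
$\iint c(z,a)\,\beta(da\mid z)\,d\nu(z)$, where $c$ is measurable, continuous in $a$, and
$\int\sup_a|c|\,d\nu<\infty$. This is the usual space of Young measures. It is compact
and metrizable, being a weak-$*$ closed bounded set in the dual of a separable space.

A rank pattern $\varrho$ is a weak order on each block. List its tie classes block by
block, in increasing order within each block, and let $q$ be their number. For integers
$m_1<\dots<m_q$, define $\beta_\varrho(m)\in\mathcal K$ as follows. Give the $l$th class
the value $m_l+\xi_l$, with the $\xi_l$ independent and uniform on $[0,\frac12]$, and
apply $\delta$.

There are finitely many patterns. Apply Ramsey's theorem to successively finer finite
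partitions of $\mathcal K$, and diagonalize. This gives an infinite set $\mathbb M$ of
positive integers and kernels $\beta_\varrho^*$ such that
\begin{equation}
  \beta_\varrho(m)\longrightarrow\beta_\varrho^*
  \qquad\text{as }m_1\to\infty\text{ with all }m_l\in\mathbb M.
  \label{eq:ramsey}
\end{equation}
Let $\delta_*$ apply $\beta_\varrho^*$ when $x$ has pattern $\varrho$.

Fix $(X,Z,\Xi)$, a loss with $|\mathcal L|\le1$, and $0<\varepsilon<\frac12$. Choose
disjoint compact intervals $C_1<\dots<C_N$ such that, on an event $G$ of probability at
least $1-\varepsilon$, all coordinates of $X$ lie in their union and unequal coordinates
lie in different intervals. Choose numbers $m_{J,l}\in\mathbb M$ that increase
lexicographically in the block $J$ and the index $l\le N$. Define a random rescaling by
\[
  g_J(t):=m_{J,l}+\xi_{J,l}+\eta\,(t-\min C_l)\qquad(t\in C_l),
\]
with linear interpolation between the intervals and slope one outside. Here the
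$\xi_{J,l}$ are independent and uniform on $[0,\frac12]$, and $\eta>0$ is so small that
$\eta|C_l|\le\varepsilon/d$ for all $l$.

Condition on $(X,Z,\Xi)$, on the event $G$. The law of $gX$ is then within
$2\varepsilon$ in total variation of the law used to define $\beta_\varrho(m)$. Both
$\varrho$ and $m$ are determined by the assignment of coordinates to intervals. There
are finitely many assignments. The contribution of each to the expected loss is a
continuous function of the kernel used, by conditioning on $Z$.

Now let $\min m_{J,l}\to\infty$. By \eqref{eq:ramsey}, the risk of $\delta$ averaged over
the random $g$ is eventually within $O(\varepsilon)$ of the risk of $\delta_*$. This
average is at most the supremum in \eqref{eq:finite}. Letting $\varepsilon\to0$
completes the proof.
\end{proof}

\end{document}
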